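# On Alternation, Dedekind's Problem and k-Sperner Families for Unbounded k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dedekind's problem asks for the number of monotone Boolean functions on $n$ variables. We determine the number of Boolean functions of alternation at most $k$ up to a factor $1+o(1)$, uniformly for all $2\le k\le n-1$. In the same range we count the $k$-Sperner families of subsets of $[n]$ and, taking $k=2^{t+1}-1$, the functions computable with $t$ NOT gates. We also describe the typical $k$-Sperner family, whose structure changes at $k\approx0.546n$. As an application, we find the threshold and the scaling window for a random $k$-Sperner family of a given size to lie in $k$ middle layers. This holds for all $2\le k\le n-1$ and all sizes whose ratio to the maximum is bounded away from 0 and 1. The main tool is a correlation inequality that removes the layers of the cube one at a time, with no loss depending on $k$.

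## 1 Introduction

The alternation of a Boolean function $f$, written $\mathsf{alt}(f)$, is the largest number of times that $f$ changes value along a chain of $\{0,1\}^n$. By a theorem of Markov [13], it governs the number of NOT gates needed to compute $f$. Let $\mathcal F_k=\{f\mid\mathsf{alt}(f)\le k\}$.

We identify $\{0,1\}^n$ with the subsets of $[n]$. Let $L_i$ be the layer of sets of size $i$, and let $\ell_i=\binom ni$. A family of sets is *$k$-Sperner* if it has no chain of $k+1$ members. Let $S_k(n)$ be the number of such families. Erdős [6] showed that their maximum size is the sum $N$ of the $k$ largest $\ell_i$. We call a union of $k$ largest layers a *ground set*.

The number $S_1(n)$ of monotone functions is the subject of Dedekind's problem. Kleitman [11] found the asymptotics of its logarithm. Korshunov [12], and later Sapozhenko [15], found the asymptotics of the number itself. Jenssen, Malekshahian and Park [8] refined this and showed that a random antichain of size $pN$ moves into a middle layer at $p=3/4$.

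Less is known for larger $k$. To bound the VC-dimension of $\mathcal F_k$, Roy and Sarma [14] used the decomposition of [3] to get $|\mathcal F_k|\le S_1(n)^{k+1}$. This gives the right order of $\log|\mathcal F_k|$ when $k=O(\sqrt n)$. For fixed $k$, Kleitman's theorem gives $\log_2S_k(n)\sim N$; see [16] for coloured versions. The largest $k$-Sperner subfamily of a random family is studied in [2,5,17], also for fixed $k$. Circuits with $t$ negations have $k$ about $2^{t+1}$, so it is natural to ask for Korshunov's precision when $k$ grows with $n$.

**Our Results:** Let $2\le k\le n-1$, and put
$$j=\lfloor (n-k)/2\rfloor,\qquad j'=n-k-1-j.$$
Let $\tau$ be the number of ground sets, which is 1 if $n-k$ is odd and 2 otherwise. All error terms are uniform in $k$.

- **Dedekind's problem for alternation $k$:** We show (Theorem 1 and Corollary 1) that
$$S_k(n)=(\tau+o(1))\,2^N\exp(\Delta_j+\Delta_{j'}),\qquad \Delta_i=\binom ni\left(\frac1{2^{n-i}}+\frac{(i+4)(n-i)-1}{2\cdot4^{n-i}}\right),$$
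and that $|\mathcal F_k|=(2+o(1))S_k(n)$. When $k=2^{t+1}-1$, the formula counts the functions computable with at most $t$ NOT gates.

- **Typical structure:** Almost every $k$-Sperner family is a subfamily of a ground set together with defects of three explicit kinds. If $k/n\to\alpha$, defects are present with high probability when $\alpha<\alpha^*$ and absent when $\alpha>\alpha^*$, where $\alpha^*=0.5458\ldots$ (Corollary 1).

- **Application to families of a given size:** Suppose $p=m/N$ is bounded away from 0 and 1. We find, up to $o(1)$, the probability that a random $k$-Sperner family of size $m$ lies in a ground set (Theorem 2). For $k/n\to\alpha<1$, the threshold is
$$p_c(\alpha)=1-2^{-2H((1-\alpha)/2)/(1+\alpha)},$$
where $H$ is the binary entropy. The value $3/4$ of [8] is the endpoint $\alpha=0$ of this curve.

The constraint involves $k+1$ sets at once, but our proof applies containers only to pairs of adjacent layers. Lemma 1 reduces the count to the probability that a random family has no chain crossing $k$ consecutive layers. Lemma 3 bounds that probability one layer at a time. The two-layer estimate follows Sapozhenko's method [15], with a reconstruction step due to Kahn and Park [9]. As in [8], defects are treated as a dilute gas.

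## 2 Functions with alternation k as Sperner families

We begin by translating from functions to families. Put $\mathsf{alt}_0(f)=\mathsf{alt}(f)+f(\emptyset)$, which is the alternation when every chain is preceded by the value 0. For a family $F$, let $h_F(x)$ be the largest size of a chain of members of $F$ contained in $x$. The level sets of $h_F$ give the decomposition of [3], read upwards.

**Proposition 1.** *The map $F\mapsto f=h_F\bmod 2$ is a bijection from the $k$-Sperner families to the functions with $\mathsf{alt}_0(f)\le k$.*

*Proof.* We have $h_F(x)=1_F(x)+\max_yh_F(y)$, where $y$ runs over the lower neighbours of $x$ and an empty maximum is 0. Going up the layers, every function therefore arises from exactly one family. Along a chain, each change of $f$ forces $h_F$ to increase. Descending from $[n]$ through maximizing neighbours gives a chain on which $h_F$ moves in steps of 0 or 1. Hence $\mathsf{alt}_0(f)=h_F([n])$. ∎

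**Notation.** Fix $p_0>0$ and let $p\in[p_0,1-p_0]$. Put
$$z=\frac p{1-p},\qquad Q=1+z=\frac1{1-p},\qquad w_i=Q^{-(n-i)},\qquad\varepsilon=n^{-4/3}.$$
The *weight* of $F$ is $z^{|F|}$, so plain counting is the case $p=1/2$. Let $Z[a,b]$ be the total weight of the $k$-Sperner families in layers $a,\dots,b$. Let $R$ be the random family containing each set independently with probability $p$.

For $A\subseteq L_i$, write $\mu(A)=|A|/\ell_i$, and write $\partial A$ and $\partial^-A$ for its upper and lower shadows. Distance means Hamming distance. The *mirror image* of a statement is obtained by complementing all sets. Throughout, $n$ is large, $c>0$ may change from line to line, and constants depend only on $p_0$.

We use the four functions theorem [1]. It says that if finitely supported nonnegative functions on a distributive lattice satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

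For $X\subseteq L_a$, let $C_b(X)$ be the total weight of the families $F$ in layers $a+1,\dots,b$ such that $X\cup F$ is $k$-Sperner.

**Lemma 1.** *Let $a<b'\le b$ and $X\subseteq X'\subseteq L_a$. Then*
$$C_{b'}(X)\,C_b(X')\le C_{b'}(X')\,C_b(X).$$
*This also holds if $z$ depends on the layer. It remains true if $C_b(X)$ is redefined to count only those $F$ for which $\partial X\cup(F\cap L_{a+1})$ lies in a given collection closed under taking subsets.*

*Proof.* For $h:L_i\to\mathbb Z_{\ge0}$ and $y\in L_{i+1}$, let $h^\uparrow(y)=\max_{x\subset y}h(x)$. Define
$$V_b(h)=1[h\le k],\qquad V_i(h)=\sum_{\xi\in\{0,1\}^{L_{i+1}}}z^{|\xi|}\,V_{i+1}(h^\uparrow+\xi).$$
Define $U_i$ in the same way with $b'$ in place of $b$. Then $C_b(X)=V_a(1_X)$ and $C_{b'}(X)=U_a(1_X)$. Each $V_i$ is non-increasing and vanishes unless $h\le k$. We claim that, for $a\le i\le b'$,
$$U_i(g)\,V_i(h)\le U_i(g\vee h)\,V_i(g\wedge h).\tag{1}$$
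For $i=b'$, a nonzero left side forces $g\vee h\le k$, and (1) follows because $V_i$ is non-increasing.

Assume (1) for $i+1$. We sum out a layer, as in [10]. Apply the four functions theorem to the functions
$$v\mapsto1\big[v-v_0\in\{0,1\}^{L_{i+1}}\big]\,z^{|v-v_0|}\,W(v),$$
where $(v_0,W)$ is, in turn,
$$(g^\uparrow,U_{i+1}),\quad(h^\uparrow,V_{i+1}),\quad(g^\uparrow\vee h^\uparrow,U_{i+1}),\quad(g^\uparrow\wedge h^\uparrow,V_{i+1}).$$
The third sum is $U_i(g\vee h)$, since $g^\uparrow\vee h^\uparrow=(g\vee h)^\uparrow$. The fourth is at most $V_i(g\wedge h)$, since $g^\uparrow\wedge h^\uparrow\ge(g\wedge h)^\uparrow$. This proves (1). Now take $i=a$, $g=1_X$ and $h=1_{X'}$.

The restriction in the last sentence of the lemma multiplies $V_{a+1}$ by a non-increasing indicator. This preserves both (1) and monotonicity. ∎

For $A\subseteq L_i$, put $G_{i+1}=\partial A$ and $G_{s+1}=\partial(G_s\cap R)$. Define
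$$q_i(A)=\Pr[G_{i+k}\cap R=\emptyset]=C_{i+k}(A)/C_{i+k}(\emptyset).$$
Taking $X=\emptyset$ in Lemma 1 gives two consequences:
$$C_b(A)\le q_i(A)\,Z[i+1,b]\qquad(b\ge i+k),\tag{2}$$
$$Z[i,b]/Z[i+1,b]\ \text{ is non-increasing in }b>i.\tag{3}$$

## 3 Bounds for crossing k layers

For $A\subseteq L_i$, put
$$u(A)=\ell_i\,\mu(\partial A),\qquad[A]=\{x\in L_i\mid\partial x\subseteq\partial A\},\qquad\sigma(A)=u(A)-|[A]|.$$
Counting edges shows that $\sigma(A)\ge0$, so $|A|\le u(A)$. The *components* of $A$ are those of the graph joining members at distance at most 6. We call $A$ *linked* if it has one component.

Finner's inequality [7] states that $\mathbb E\prod f_y\le\prod(\mathbb Ef_y^d)^{1/d}$ for nonnegative functions of independent variables, provided each variable is used by at most $d$ of the functions. Apply it to $\mathbb E\,Q^{-\beta u(R\cap L_i)}$, with one factor for each $y\in L_{i+1}$ and $d=n-i$. For $\beta\ge0$ this gives
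$$\sum_{A\subseteq L_i}z^{|A|}Q^{-\beta u(A)}\le\left(1+(Q^{i+1}-1)Q^{-\beta(i+1)}\right)^{\ell_i/(i+1)}.\tag{4}$$

Near $\beta=1$ we need more. Let $\delta\in(0,1/100]$ be a constant, to be fixed in Lemma 4. The following is proved in Appendix A.1.

**Lemma 2.** *Let $\delta n/4\le i\le n-\delta n/4$, and let $A$ range over subsets of $L_i$.*

1. $\sum_Az^{|A|}Q^{-u(A)}\le Q^{\ell_in^{-7/5}}$.
2. *If $\mu(\partial A)\le3/4$, then $u(A)$ and $|\partial^-\partial A|$ are both at most $5n\sigma(A)$.*
3. *There are constants $M\ge3$ and $c>0$ such that $\sum z^{|A|}Q^{-u(A)+c\sigma(A)}\le4^{-n}$, where the sum is over linked $A$ with $|A|\ge M$ and $\mu(\partial A)\le3/4$.*

The next lemma carries these estimates across any number of layers. Let $c_0=\prod_{r\ge1}(1-(1-p_0)^{r/2})>0$.

**Lemma 3.** *Let $a\le b$, $G_a\subseteq L_a$, $G_{s+1}=\partial(G_s\cap R)$ and $0\le\lambda\le\min(\ell_a,\ell_b)$. Then*
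$$\mathbb E\,Q^{-\lambda\mu(G_b)}\le Q^{-\rho\lambda\mu(G_a)}$$
*in each of the following cases:*

1. *$\rho=1-\varepsilon$, if $\delta n/4\le a\le b\le n-\delta n/4$;*
2. *$\rho=c_0$, if $\lambda\le\frac12\min(\ell_a,\ell_b)$.*

*Proof.* Fix $a\le s<b$ and $0\le\lambda'\le\lambda$. For $G\subseteq L_s$, let
$$\phi(G)=\log_Q\mathbb E\,Q^{-\lambda'\mu(\partial(G\cap R))}=-|G|+\log_Q\sum_{B\subseteq G}z^{|B|}Q^{-\lambda'\mu(\partial B)}.$$
Since $|\partial B|$ is submodular, the four functions theorem shows that $\phi$ is supermodular. The maximizers of $\phi(G)-\mu(G)\phi(L_s)$ are therefore closed under union. Their union is invariant under permutations of $[n]$, so it is $\emptyset$ or $L_s$, and the maximum is 0. Thus $\phi(G)\le\mu(G)\phi(L_s)$.

Put $\beta=\lambda'/\ell_s\le1$. Dividing (4) by $Q^{\ell_s}$ gives
$$Q^{\phi(L_s)}\le Q^{-\lambda'}\left(1+Q^{-(1-\beta)(s+1)}\big(1-Q^{-\beta(s+1)}\big)\right)^{\ell_s/(s+1)}.$$
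Hence $\phi(L_s)\le-(1-\varepsilon_s)\lambda'$, where $\varepsilon_s=Q^{-(1-\lambda/\ell_s)(s+1)}$. Conditioning on one layer at a time proves the inequality of the lemma with $\rho=\prod_s(1-\varepsilon_s)$. This gives case 2.

In case 1, Lemma 2(1) and Jensen's inequality also allow $\varepsilon_s=n^{-7/5}$. Use this value when $s$ is within $\log^2n$ of $a$ or $b$. For all other $s$ we have $\ell_s/\lambda\ge(1+1/n)^{\log^2n}$, so the first value of $\varepsilon_s$ is at most $n^{-3}$. Thus $\sum_s\varepsilon_s\le\varepsilon$. ∎

Call a layer $i\le j$ *tied* if $2i+k=n$. This happens only when $i=j$ and $\tau=2$. Layers far from the middle are handled by the next lemma, proved in Appendix A.2. We fix $\delta$ so that it holds.

**Lemma 4.** *If $\delta$ is small enough in terms of $p_0$, then the following hold for $i\le\min(j,\delta n)$.*

1. *If $i$ is not tied, then $\sum_{A\subseteq L_i}(zQ^\varepsilon)^{|A|}q_i(A)=1+O(2^{-cn})$.*
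2. *If $i$ is tied, then $Z[i,n-i]\le(2+o(1))Q^N$.*

We also use a standard estimate for a dilute gas (see Appendix A.3).

**Lemma 5.** *Give the vertices of a finite graph weights $\omega_v\ge0$. Write $v'\simeq v$ if $v'$ equals or is adjacent to $v$. Suppose $\sum_{v'\simeq v}\omega_{v'}\le\eta\le1/2$ for every $v$. Then*
$$\ln\sum_{I\text{ independent}}\ \prod_{v\in I}\omega_v=\sum_v\omega_v-\frac12\sum_v\sum_{v'\simeq v}\omega_v\omega_{v'}+O\Big(\eta^2\sum_v\omega_v\Big).$$

Until the end of Section 4 we assume
$$\ell_jw_j^2\le1.\tag{5}$$
This is automatic for $p\ge1/2$, and it implies $\ell_iw_i^2\le1$ for all $i\le j$. Extending the definition in the introduction, put
$$\Delta_i=\ell_i\left(zw_i+\tfrac12z^2w_i^2\big((zi+2Q)(n-i)-1\big)\right).$$

Call $A\subseteq L_i$ *admissible* if $i$ is not tied or $\mu(\partial A)\le3/4$. Call a subset of a layer *scattered* if all its components have fewer than $M$ members. To pay for sets lying one layer lower, we use the multiplier
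$$\pi(A)=\sum_{\substack{X\subseteq L_{i-1}\text{ scattered}\\ \partial X\subseteq A}}p_0^{-3n|X|}\ \ge1.$$

**Lemma 6.** *Let $\delta n/4\le i\le j$, and let $A$ range over the admissible subsets of $L_i$.*

1. *The sum of $z^{|A|}q_i(A)$ over those $A$ whose components all have at least $M$ members is $1+O(4^{-n})$.*
2. $\sum_A(zQ^\varepsilon)^{|A|}q_i(A)\le\exp(O(1+\ell_iw_i))$.
3. $\sum_Az^{|A|}q_i(A)\pi(A)\le(1+O(2^{-cn}))e^{\Delta_i}$.

*Proof.* Put $d=n-i$, $w=w_i$ and $\lambda=\min(\ell_{i+1},\ell_{i+k})$. If $i$ is tied then $\lambda=\ell_i$. Otherwise $\lambda=\ell_{i+1}\ge(1+1/n)\ell_i$.

Let $\tilde q=q_i$ if $k=2$, and let $\tilde q(A)=\mathbb E\,Q^{-(1-\varepsilon)\lambda\mu(G_{i+3})}$ if $k\ge3$. Since $q_i(A)=\mathbb E\,Q^{-|G_{i+k}|}$, Lemma 3 gives
$$q_i(A)\le\tilde q(A)\le Q^{-(1-2\varepsilon)\lambda\mu(\partial A)}.\tag{6}$$
Different components of $A$ have no common superset in layers up to $i+3$. Hence $\tilde q(A)$ is the product of its values on the components. Also, $\pi(A)$ is at most the product of its values on the components, because each $\partial x$ is linked.

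**Large components.** Suppose $x\in L_{i-1}$ and $\partial x\subseteq A$. There are $\Omega(n^3)$ sets obtained from $x$ by adding two elements and deleting one original element, and they all lie in $\partial^-\partial A$. These collections are disjoint for sets $x$ at distance more than 6. So every $X$ in the sum defining $\pi(A)$ has size $O(|\partial^-\partial A|/n^3)$, and
$$\ln\pi(A)=O(|\partial^-\partial A|/n^2).$$

If $\mu(\partial A)\le3/4$, then (6) and Lemma 2(2) give
$$Q^{\varepsilon|A|}\tilde q(A)\pi(A)\le Q^{-u(A)+3\varepsilon u(A)+O(\sigma(A)/n)}=Q^{-u(A)+o(\sigma(A))}.$$
If $\mu(\partial A)>3/4$, then $i$ is not tied, and the left side is at most $Q^{-u(A)-\Omega(\ell_i/n)}$. By parts 3 and 1 of Lemma 2,
$$\sum_{A\text{ linked, admissible},\ |A|\ge M}(zQ^\varepsilon)^{|A|}\tilde q(A)\pi(A)\le2\cdot4^{-n}.\tag{7}$$
Part 1 follows by multiplicativity.

**Small components.** Let $|A|<M$. Then $\pi(A)=1$. With $\theta=(1-\varepsilon)\lambda/\ell_{i+3}=\Omega(1)$, we have
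$$\tilde q(A)=Q^{-|\partial A|}\sum_{B\subseteq\partial A}z^{|B|}Q^{-|\partial B|}\sum_{B'\subseteq\partial B}z^{|B'|}Q^{-\theta|\partial B'|},$$
where the inner sum is omitted if $k=2$. A set in $L_{i+3}$ contains at most $3M$ members of $\partial\partial A$, so $|\partial B'|=\Omega(n|B'|)$. As $|\partial B|\le Mn^2$, the inner sum is $1+O(2^{-cn})$. The same argument applies to the sum over $B$. Thus
$$\tilde q(A)=(1+O(2^{-cn}))\,Q^{-|\partial A|}=O(w^{|A|}).$$
Together with (7), this proves part 2.

If $A=\{x\}$ and $|B|=s\ge1$, then $|\partial B|=s(d-1)-\binom s2\ge d-1+(s-1)(d/2-1)$. Therefore
$$\tilde q(\{x\})=w+(1+O(2^{-cn}))\,zdQw^2.$$

Apply Lemma 5 to the linked sets with fewer than $M$ members, with weights $z^{|A|}\tilde q(A)$. Two such sets are adjacent if they come within distance 6, so $\eta=n^{O(1)}w$. By (5), all errors and all terms of order $n^{O(1)}\ell_iw^3$ are $O(2^{-cn})$.

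A pair at distance 4 or 6 has weight $(1+O(2^{-cn}))z^2w^2$, whose main term cancels the negative term from its two singletons. A pair at distance 2 leaves $z^2(Q-1)w^2$, and there are $\ell_iid/2$ such pairs. Hence
$$\ln\sum_{A\text{ scattered}}z^{|A|}\tilde q(A)=\ell_i\left(zw+z^2dQw^2-\tfrac12z^2w^2+\tfrac12idz^3w^2\right)+O(2^{-cn}).$$
The main term is $\Delta_i$. Part 3 now follows from (7). ∎

## 4 Counting functions in terms of alt(f)

We first describe the typical families. Consider the ground set $\Gamma=L_{j+1}\cup\dots\cup L_{j+k}$. A *bottom defect* is a family $D$ of one of three kinds:

- $\{x\}$, with $x\in L_j$;
- $\{x,x'\}\subseteq L_j$, with $x$ and $x'$ at distance 2;
- $\{x,y\}$, with $x\in L_j$ and $y\in\partial x$.

Its *region* is the union of the upper shadows of its members. The region lies in $\Gamma$ because $k\ge2$. *Top defects* are defined in the same way, starting from the layer $j+k+1=n-j'$ and using lower shadows.

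Two defects on the same side *conflict* if their regions meet. Two defects on opposite sides conflict if they come within distance 4 and at least one has two members. Defects that do not conflict have disjoint regions.

A family is *regular* if it is the union of pairwise non-conflicting defects and a subfamily of $\Gamma$ avoiding all their regions. If $\tau=2$, we also call the mirror images of these families regular.

**Theorem 1.** *Fix $p_0>0$. Uniformly over $2\le k\le n-1$ and $p\in[p_0,1-p_0]$ with $\binom nj(1-p)^{2(n-j)}\le1$,*
$$Z[0,n]=(\tau+o(1))\,Q^N\exp(\Delta_j+\Delta_{j'}).$$
*The regular families are $k$-Sperner and carry a $1-o(1)$ fraction of this weight.*

We start with the lower bound.

**Lemma 7.** *The regular families are $k$-Sperner and have total weight $(\tau+o(1))Q^Ne^{\Delta_j+\Delta_{j'}}$. Also, for $i\le j$,*
$$Z[i,i+k]\ge(1-O(2^{-cn}))\,e^{\Delta_i}Z[i+1,i+k].\tag{8}$$

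*Proof.* Consider a regular family built on $\Gamma$. A chain of $k+1$ members misses exactly one of the $k+2$ available layers. So it consists of a run of consecutive layers starting at the bottom and a run ending at the top. Each run has at most two members, and a run of two members is a defect of the third kind. Since $k+1\ge3$, both runs are nonempty, one has two members, and $k\le3$. The defects containing the two ends of the chain then conflict, a contradiction.

The family determines its defects. So the regular families on $\Gamma$ have total weight $Q^N$ times the sum in Lemma 5 for the conflict graph, where a defect $D$ with a region of size $r$ has weight $z^{|D|}Q^{-r}$.

Put $d=n-j$. There are $\ell_j$ bottom singletons, each of weight $zw_j$ and each in conflict with $jd$ other singletons. There are $\ell_j(jd/2+d)$ bottom defects with two members, each of weight $z^2Qw_j^2$. Top defects are counted in the same way with $j'$. By Lemma 5 and (5), the logarithm of the sum is $\Delta_j+\Delta_{j'}+O(2^{-cn})$. Using only bottom defects, with $i$ in place of $j$, proves (8).

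It remains to bound the overlap when $\tau=2$. In a regular family on $\Gamma$, each member of $L_{j-1}$ lies below at most two members of the family in $L_j$. So the family has at most $2\ell_{j-1}/j\le4\ell_j/n$ members in $L_j$. A family that is regular on both ground sets lies in layers $j,\dots,n-j$ and obeys this bound at both ends. Such families have total weight at most $Q^{N-\ell_j+o(\ell_j)}=o(Q^N)$, since $\ell_j\ge n$. ∎

The next lemma shows that a second layer of defects contributes almost nothing.

**Lemma 8.** *Let $\delta n\le i\le j$ and $b\ge i+k$. Consider the $k$-Sperner families $F$ in layers $i-1,\dots,b$ for which $\partial(F\cap L_{i-1})\cup(F\cap L_i)$ is admissible. Their total weight is at most $(1+O(2^{-cn}))e^{\Delta_i}Z[i+1,b]$.*

*Proof.* Write the total weight as $\sum_{X\subseteq L_{i-1}}z^{|X|}C^*(X)$, where $C^*$ is the restricted version of $C_b$ from Lemma 1. Split $X=X_0\cup X_1$, where $X_0$ is the union of the components with fewer than $M$ members. Lemma 1 with $b'=i-1+k$ gives
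$$C^*(X)\le C^*(X_0)\,\frac{q_{i-1}(X)}{q_{i-1}(X_0)}\le C^*(X_0)\,Q^{n|X_0|}\,q_{i-1}(X_1).$$
Layer $i-1$ is not tied. By Lemma 6(1), summing over $X_1$ costs a factor $1+O(4^{-n})$.

To bound $C^*(X_0)$, fix $A=\partial X_0\cup(F\cap L_i)$. The choices of $F\cap L_i$ that give this $A$ have total weight $p^{-|\partial X_0|}z^{|A|}$. The part of $F$ above layer $i$ remains $k$-Sperner when $A$ is added to it, since every member of $A$ contains a member of $X_0\cup(F\cap L_i)$. By (2),
$$C^*(X_0)\le p^{-n|X_0|}\,Z[i+1,b]\sum_{A\supseteq\partial X_0\text{ admissible}}z^{|A|}q_i(A).$$
Each of $z$, $Q$ and $1/p$ is at most $1/p_0$. Summing over $X_0$ therefore produces a factor of at most $\pi(A)$, and Lemma 6(3) finishes the proof. ∎

We also need to rule out mixtures of the two ground sets. Put $K=1+\ell_jw_j$.

**Lemma 9.** *Let $j>\delta n$. Apart from a collection of total weight at most $2^{-n}Q^N$, every $k$-Sperner family has at most $n^7K$ members outside some ground set.*

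*Proof.* Call the union of the ground sets the *core*. Suppose first that $\tau=2$, so the core consists of layers $j,\dots,n-j$. Take $A\subseteq L_j$ and $B\subseteq L_{n-j}$ such that $\gamma=\mu(\partial A)$ and $\gamma'=\mu(\partial^-B)$ both exceed $3/4$. Put $\lambda=\ell_{j+1}$, so that $(1+1/n)\ell_j\le\lambda=O(\ell_j)$.

We have $|G_{n-j-1}\cap\partial^-B|\ge\lambda(\mu(G_{n-j-1})+\gamma'-1)$. By Lemma 3, the probability that $R$ contains no chain through all the inner layers joining $A$ to $B$ is
$$\mathbb E\,Q^{-|G_{n-j-1}\cap\partial^-B|}\le Q^{-\lambda(\gamma+\gamma'-1)+\varepsilon\lambda}\le Q^{\ell_j-\ell_j\gamma-\ell_j\gamma'-\Omega(\ell_j/n)}.$$
The inner layers have $N-\ell_j$ members. Summing over $A$ and $B$ with Lemma 2(1), the $k$-Sperner families in the core with such ends have weight at most $Q^{N-\Omega(\ell_j/n)}$.

Every other family in the core has an admissible end, to which Lemma 6(2) or its mirror image applies. So, for any $s\ge0$, the $k$-Sperner families in the core with at least $s$ members in each end layer have weight at most
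$$Q^N\left(e^{O(K)}Q^{-\varepsilon s}+Q^{-\Omega(\ell_j/n)}\right).\tag{9}$$
In particular, for either value of $\tau$, the $k$-Sperner families in the core have weight at most $e^{O(K)}Q^N$.

Let $Y$ be the part of a $k$-Sperner family $F$ outside the core. Replace $z$ by $zQ^\varepsilon$ on the layers outside the core. This can only decrease the probabilities $q_i$. Remove these layers one at a time using (2), Lemma 4(1), Lemma 6(2) and their mirror images. We obtain
$$\sum_Fz^{|F|}Q^{\varepsilon|Y|}\le e^{O(nK)}Q^N.$$
Hence the families with $|Y|>n^3K$ have weight at most $4^{-n}Q^N$. This settles $\tau=1$.

If $\tau=2$, the remaining choices of $Y$ have total weight $e^{O(n^4K)}$. Multiply this by (9) with $s=n^6K$. Since $\ell_j/K$ is exponentially large, the product is at most $4^{-n}Q^N$. ∎

*Proof of Theorem 1.* By Lemma 7, only the upper bound remains. We claim that if $i\ge1$, $2i+k<n$ and $b\ge i+k$, then
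$$Z[i-1,b]\le(1+O(2^{-cn}))\,Z[i,b].\tag{10}$$
For $i\le\delta n$, this follows from (2) and Lemma 4(1). For $i>\delta n$, (3) reduces it to $b=i+k$. Every subset of $L_i$ is admissible, so Lemma 8 and (8) give the claim.

Applying (10) and its mirror image repeatedly gives
$$Z[0,n]\le(1+o(1))\,Z[j',n-j'].$$
Also, by (2) and either Lemma 4(1) or Lemma 6(3),
$$Z[j',b]\le(1+o(1))\,e^{\Delta_{j'}}Z[j'+1,b]\qquad(b\ge j'+k).\tag{11}$$

- **Case 1:** $\tau=1$. Here $j'=j$. Apply (11) and its mirror image, and use $Z[j+1,n-j-1]=Q^N$.

- **Case 2:** $\tau=2$ and $j\le\delta n$. By (2) and Lemma 4(1), removing layers $j-1$ and $n-j+1$ costs a factor $1+o(1)$. Lemma 4(2) then gives the bound $(2+o(1))Q^N$, which suffices since $\Delta_j,\Delta_{j'}\ge0$.

- **Case 3:** $\tau=2$ and $j>\delta n$. By Lemma 9, apart from weight $o(Q^N)$, every family counted by $Z[j-1,n-j+1]$ satisfies the condition of Lemma 8 with $i=j$, or its mirror image. Therefore
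$$Z[j-1,n-j+1]\le(2+o(1))\,e^{\Delta_j}Z[j+1,n-j+1].$$
The mirror image of (11) bounds the last factor by $(1+o(1))e^{\Delta_{j'}}Q^N$. ∎

Let $\alpha^*=0.5458\ldots$ be the root in $(0,1)$ of $H\big(\frac{1-\alpha}2\big)=\frac{1+\alpha}2$.

**Corollary 1.** *Let $2\le k\le n-1$, and take $z=1$ in $\Delta_i$.*

1. *$S_k(n)=(\tau+o(1))2^Ne^{\Delta_j+\Delta_{j'}}$ and $|\mathcal F_k|=(2+o(1))S_k(n)$.*
2. *If $k=2^{t+1}-1$, then exactly $S_k(n)$ functions have an AND/OR/NOT circuit, with constants allowed, that uses at most $t$ NOT gates.*
3. *Almost every $k$-Sperner family is regular. If $k/n\to\alpha$, the fraction lying in a ground set tends to 0 when $\alpha<\alpha^*$ and to 1 when $\alpha>\alpha^*$.*

*Proof.* The formula for $S_k(n)$ is Theorem 1 with $p=1/2$. Since $\mathcal F_k$ is closed under negation, Proposition 1 gives $|\mathcal F_k|+|\mathcal F_{k-1}|=2S_k(n)$. In particular $|\mathcal F_{k-1}|\le2S_{k-1}(n)$, so it suffices to show $S_{k-1}(n)=o(S_k(n))$. For $k=2$ this follows from [11]. For $k\ge3$, replacing $k$ by $k-1$ lowers $N$ by $\ell_{j'+1}\ge n$, while the new correction terms are $o(\ell_{j'+1})$.

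Markov's theorem, as stated in [3], says that the minimum number of NOT gates for $f\not\equiv0$ is $\lceil\log_2(\mathsf{alt}_0(f)+1)\rceil-1$. With Proposition 1 this gives part 2.

For part 3, Theorem 1 shows that the fraction lying in a ground set is $(1+o(1))e^{-\Delta_j-\Delta_{j'}}$. Both $\Delta_j$ and $\Delta_{j'}$ equal $2^{n(H((1-\alpha)/2)-(1+\alpha)/2+o(1))}$. ∎

## 5 Application to families of a given size

Under Proposition 1, $|F|$ is the total number of minterms of the monotone functions $1[h_F\ge r]$, $r\ge1$, whose parity is $f$. In this section we fix this number.

**Theorem 2.** *Fix $p_0>0$. Let $2\le k\le n-1$, and let $m$ be an integer with $p=m/N\in[p_0,1-p_0]$. Put*
$$\Lambda=\frac p{1-p}\left(\binom nj(1-p)^{n-j}+\binom n{j'}(1-p)^{n-j'}\right).$$
*Uniformly in $k$ and $m$, the fraction of $k$-Sperner families of size $m$ that lie in a ground set is $e^{-\Lambda}+o(1)$.*

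*Proof.* The ground sets contain $(\tau+o(1))\binom Nm$ families of size $m$. Let $T$ be the number of all $k$-Sperner families of size $m$. Passing to a subsequence, assume $\Lambda\to\Lambda_0\in[0,\infty]$. We must show that $T/(\tau\binom Nm)\to e^{\Lambda_0}$.

**Lower Bound:** We may assume $\Lambda_0>0$, so $\ell_j$ and $\ell_{j'}$ are exponentially large. The proof that regular families are $k$-Sperner did not use (5). Fix $s$ and $s'$. There are $(1+o(1))\ell_j^s\ell_{j'}^{s'}/(s!\,s'!)$ ways to choose $s$ bottom singletons and $s'$ top singletons without conflict. Their regions have total size $r=s(n-j)+s'(n-j')$. Each choice extends to
$$\binom{N-r}{m-s-s'}=(1+o(1))\,z^{s+s'}Q^{-r}\binom Nm$$
regular families of size $m$.

Sum over $s+s'\le s_0$, for fixed $s_0$, and over the ground sets. At most $2^{O(n)}e^{-\Omega(\ell_j)}\binom Nm$ families are counted twice. Hence
$$T\ge(\tau-o(1))\binom Nm\sum_{s\le s_0}\frac{\Lambda^s}{s!}.$$
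Now let $s_0\to\infty$.

**Upper Bound:** We may assume $\Lambda_0<\infty$. Then (5) holds and $K=O(1)$. Let $\hat p=p-2^{-2n/5}$, and use hats for the quantities defined from $\hat p$.

Fix a ground set $\Gamma$ and a family $X$ outside it, of size $s\le2^{n/3}$. Let $E_X$ be the event that a subfamily of $\Gamma$ forms a $k$-Sperner family together with $X$. This event is decreasing. By Chebyshev's inequality, $\Pr[\mathrm{Bin}(N,\hat p)\le m-s]=1-o(1)$. So a uniformly random subfamily of size $m-s$ satisfies $E_X$ with probability at most $(1+o(1))\Pr_{\hat p}[E_X]$. Moreover,
$$\binom N{m-s}\le z^s\binom Nm\le(1+o(1))\,\hat z^s\binom Nm.$$
Thus the number of $k$-Sperner families $F$ of size $m$ with $F\setminus\Gamma=X$ is at most
$$(1+o(1))\binom Nm\,\hat Q^{-N}\sum_{\substack{F\ k\text{-Sperner}\\F\setminus\Gamma=X}}\hat z^{|F|}.\tag{12}$$

If $j\le\delta n$, there are fewer than $2^{n/3}$ sets outside $\Gamma$. We sum (12) over all $X$ for one ground set.

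If $j>\delta n$, we sum (12) over all ground sets and all $X$ with $|X|\le n^8$. By Lemma 9, this misses at most $2^{-n}Q^Nz^{-m}=O(2^{-n}\sqrt N)\binom Nm$ families of size $m$. Families that occur twice on the right have total $\hat z$-weight at most $\exp(n^{O(1)})\hat Q^{N-\ell_j}=o(\hat Q^N)$.

In both cases $T\le(1+o(1))\binom Nm\hat Q^{-N}\hat Z[0,n]$. Apply Theorem 1 at $\hat p$, with $p_0/2$ in place of $p_0$. Since $\hat\Delta_j+\hat\Delta_{j'}=\Lambda+o(1)$, we get $T\le(\tau+o(1))e^\Lambda\binom Nm$. ∎

Suppose $k/n\to\alpha<1$. Then $\Lambda\to\infty$ if $p$ stays below $p_c(\alpha)$ by a constant, and $\Lambda\to0$ if it stays above by a constant. This is the threshold stated in the introduction.

## A Appendix

We use the following expansion bound. For $1\le i\le n-1$ and $A\subseteq L_i$,
$$\mu(\partial A)-\mu(A)\ge\frac{\mu(A)(1-\mu(A))}{i+1}.\tag{13}$$
To see this, let $\varphi(y)$ be the fraction of lower neighbours of $y\in L_{i+1}$ that lie in $A$. By the spectrum of the Johnson graph [4], the up-down walk on $L_i$ has second eigenvalue $\frac{i(n-i-1)}{(i+1)(n-i)}$. So $\operatorname{Var}\varphi\le\frac i{i+1}\mu(A)(1-\mu(A))$. The left side of (13) is at least $\mathbb E\,\varphi(1-\varphi)=\mu(A)(1-\mu(A))-\operatorname{Var}\varphi$, which proves the bound.

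### A.1 Proof of Lemma 2

Put $d=n-i$ and $d'=i+1$, both of which are $\Theta(n)$. Write $G=\partial A$, so that $u(A)=d'|G|/d$. There are exactly $d\sigma(A)$ edges between $G$ and $L_i\setminus[A]$. We call them *boundary edges*.

*Claim.* Let $T\ge n$, $u\le5nT$ and $\sigma\le T$. Let $W\subseteq L_i\cup L_{i+1}$ have size at most $n^{10}T$. Consider the sets $A$ with $u(A)=u$ and $\sigma(A)=\sigma$ such that $W$ contains every member of $L_i\cup L_{i+1}$ within distance 3 of $A$. Their total weight is at most
$$Q^{\,u-c\sigma+O(T\log n/\sqrt n)}.$$

*Proof.* We assign to each $A$ a pair $(P,S)$ with $P\subseteq G$ and $S\supseteq[A]$.

Choose $Y\subseteq G$ by keeping each member with probability $n^{-3/2}$. Let $P=\partial(\partial^-Y\cap[A])$, which is determined by $Y$ and the boundary edges at $Y$. All but $O(\sigma)$ members $y$ of $G$ have at least $d'/2$ lower neighbours in $[A]$. Each such $y$ lies in $P$ as soon as $Y$ contains one of at least $d'(d-1)/2$ specified sets, so $\Pr[y\notin P]\le1/n$. By Markov's inequality, we can fix $Y$ so that $|G\setminus P|=O(T)$, and so that $|Y|$ and the number of boundary edges at $Y$ are $O(T/\sqrt n)$.

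Now perform three steps.

1. While some $x\in[A]$ has more than $\sqrt n$ upper neighbours outside $P$, record $x$ and add $\partial x$ to $P$. Then let $S$ consist of all $x\in L_i$ with at most $\sqrt n$ upper neighbours outside $P$. We have $S\supseteq[A]$, and counting boundary edges gives $|S\setminus[A]|\le2\sigma$.
2. While some $y\in L_{i+1}\setminus G$ has more than $\sqrt n$ lower neighbours in $S$, record $y$ and delete these neighbours from $S$. None of them lies in $[A]$.
3. Add to $P$ every $y$ that still has more than $\sqrt n$ lower neighbours in $S$. All such $y$ lie in $G$.

We record $O(T/\sqrt n)$ sets, all in $W$. Hence there are $\exp(O(T\log n/\sqrt n))$ possible pairs $(P,S)$.

Fix such a pair. The number $r=|G\setminus P|=ud/d'-|P|$ is then fixed, and $r=O(T)$. Counting the edges leaving $S$ gives $d|S|\le d'|P|+\sqrt n\,(r+2\sigma)$. Thus
$$|S|\le u-(d'/d)\,r+O(T/\sqrt n).$$
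Let $\kappa>0$ be a small constant.

- **Case 1:** $r>\kappa\sigma$. The subsets of $S$ have total weight $Q^{|S|}$, which is within the claimed bound.

- **Case 2:** $r\le\kappa\sigma$. Fix one set $A^*$ assigned to this pair, and let $G^*=\partial A^*$. There are at most $2^r$ choices for $G\cap G^*$, since it contains $P$. The set $G\setminus G^*$ has at most $r$ members, and each has a lower neighbour in $A\setminus[A^*]$. So $G=(G\cap G^*)\cup\partial B$ for some $B\subseteq S\setminus[A^*]$ with $|B|\le r$. As $|S\setminus[A^*]|\le2\sigma$, there are at most $(12/\kappa)^{\kappa\sigma}\le Q^{\sigma/2}$ choices for $G$. Each determines $[A]$, whose subsets have total weight $Q^{u-\sigma}$. ∎

**Part 1.** Apply the claim with $W=L_i\cup L_{i+1}$ and $T=\sigma+\ell_i/n$. Sum over the at most $4^n$ pairs $(u,\sigma)$. Since $\ell_i$ is exponentially large, the result is $Q^{O(\ell_in^{-3/2}\log n)}$.

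**Part 2.** Apply (13) to $[A]$, whose density is at most $3/4$. This gives $|[A]|\le4n\sigma(A)$. Now use $u(A)=|[A]|+\sigma(A)$ and $|\partial^-G|\le|[A]|+d\sigma(A)$.

**Part 3.** Let $A$ be as in the sum, and write $\sigma=\sigma(A)$. We first show that $\sigma\ge\delta Mn/16$. If $|[A]|\ge n^{5/2}$, this follows from part 2. Otherwise we use the fact that $v$ vertices of the cube span at most $\frac12v\log_2v$ edges. Applied to $[A]\cup G$, it gives $|[A]|=O(|G|\log n/n)$, so $\sigma\ge u(A)/2$. Two sets share at most one upper neighbour, so $|G|\ge Md-M^2$ and $u(A)\ge Md'/2$. The bound on $\sigma$ follows.

Next take a maximal $D\subseteq A$ whose members are pairwise at distance more than 4. For $x\in D$, the $id$ sets of $L_i$ at distance 2 from $x$ lie in $\partial^-G$, and these collections are disjoint. By part 2, $|D|=O(\sigma/n)$. Since $A$ is linked, $D$ is connected in the graph joining sets at distance at most 14. This graph has degree $n^{O(1)}$, so there are at most $2^nn^{O(\sigma/n)}$ choices for $D$.

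Apply the claim with $T=\sigma$, and with $W$ consisting of the members of $L_i\cup L_{i+1}$ within distance 7 of $D$. Let $c$ be the constant in the claim, which does not depend on $M$. Each pair $(u,\sigma)$ contributes at most $2^nQ^{-c\sigma/2+o(\sigma)}$ to $\sum z^{|A|}Q^{-u(A)+c\sigma(A)/2}$. There are $O(n^2s^2)$ pairs with $s\le\sigma<s+1$. For a large enough constant $M$, the sum is at most $4^{-n}$. ∎

### A.2 Proof of Lemma 4

We use only case 2 of Lemma 3. The constants $c_0$, $c_1$ and $\theta$ below do not depend on $\delta$.

**Part 1.** Lemma 3 with $\lambda=\ell_{i+1}/2$ gives $q_i(A)\le Q^{-c_0|\partial A|/2}$. As $|A|\le|\partial A|$, we get $Q^{\varepsilon|A|}q_i(A)\le Q^{-c_0|\partial A|/4}$. By (4),
$$\sum_{A\subseteq L_i}z^{|A|}Q^{-c_0|\partial A|/4}\le\exp\left(\ell_i\,Q^{\,i+1-c_0(n-i)/4}\right)=1+O(2^{-cn})\tag{14}$$
for all $i\le\delta n$, if $\delta$ is small.

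**Part 2.** Here $i\ge1$, so $\ell:=\ell_i\ge n$. Choose $a=i+O(\log n)$ such that $\ell_a\ge n^{12}\ell$ and $Q^{-a}\le n^{-2}$. Let $h$ be $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$. We first show that the density of $G_s$ grows between layers $a$ and $h$.

Let $a\le s<h$, and condition on $G_s$, of density $x$. A set with $r$ lower neighbours in $G_s$ belongs to $G_{s+1}$ with probability $1-Q^{-r}$. The function
$$r\mapsto1-Q^{-r}-(1-Q^{-s-1})\frac r{s+1}$$
is concave, vanishes at $0$ and $s+1$, and is at least $p^2/2$ at $r=1$. It is therefore at least $\frac{p^2}2\big(1-\frac r{s+1}\big)$ for $1\le r\le s+1$. Averaging over $L_{s+1}$ and using (13),
$$\mathbb E\,\mu(G_{s+1})\ge x\left(1-n^{-2}+\frac{p^2(1-x)}{2(s+1)}\right).$$

Each of the $x\ell_s$ random choices changes $\mu(G_{s+1})$ by at most $n/\ell_s$. By the bounded differences inequality, $\mu(G_{s+1})$ falls below its mean by more than $x/n^2$ with probability at most $\exp(-x\ell_s/n^6)$. Outside this event,
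$$\mu(G_{s+1})\ge\left(1+\frac{c_1}{s+1}\right)\min(x,2/3),\qquad c_1=p_0^2/7.\tag{15}$$
Here we used that $x\big(1-2n^{-2}+\frac{p^2(1-x)}{2(s+1)}\big)$ is increasing on $[0,1]$.

Now start from a nonempty $A\subseteq L_i$, and put $\gamma=\mu(\partial A)$. Lemma 3 with $\lambda=\ell_{i+1}/2$ and Markov's inequality give
$$\Pr[\mu(G_a)\le c_0\gamma/2]\le Q^{-c_0|\partial A|/4}.$$
If $\mu(G_a)>c_0\gamma/2$, the probability that (15) fails at some step is at most $n\exp(-c_0n^6u(A)/2)\le Q^{-c_0|\partial A|/4}$. So, except with probability $2Q^{-c_0|\partial A|/4}$,
$$\mu(G_h)\ge\min(2/3,J\gamma),\qquad J=\frac{c_0}2\left(\frac n{4a}\right)^{c_1}.\tag{16}$$
Applying Lemma 3 from layer $h$ to layer $n-i$, with $\lambda=\ell/2$, yields
$$q_i(A)\le2Q^{-c_0|\partial A|/4}+Q^{-c_0\ell/3}+Q^{-c_0Ju(A)/2}.\tag{17}$$

Choose $\theta>0$ so that the subsets of $L_i$ of size at most $\theta\ell$ have total weight at most $Q^{c_0\ell/4}$. Multiply (17) by $z^{|A|}$ and sum over the nonempty sets of at most this size. The first term contributes $o(1)$ by (14). The second contributes at most $Q^{-c_0\ell/12}=o(1)$.

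For the third term, put $y=n/(i+1)$. We have $n/a\ge\sqrt y/2$, so $J=\Omega(y^{c_1/2})$. For small $\delta$ this gives $Q^{1-c_0J/2}\le(3y)^{-2}$. Since $n\le\ell\le(3y)^{i+1}$, inequality (4) bounds the contribution by
$$\exp\left(\ell\,(3y)^{-2(i+1)}\right)-1=o(1).$$
Thus the $k$-Sperner families in layers $i,\dots,n-i$ with at most $\theta\ell$ members in $L_i$ have weight $(1+o(1))Q^N$. The same holds for $L_{n-i}$.

Finally, suppose that both end layers contain more than $\theta\ell$ members. Take $\delta$ small enough that $J\theta\ge2/3$. Apply (16) from the bottom and its mirror image from the top, stopping both processes at layer $h=\lfloor n/2\rfloor$. Neither process examines $R\cap L_h$. When both succeed, the two sets reached have at least $\ell_h/3$ common members, and any one of these that lies in $R$ completes a chain of $k+1$ sets. The probability that there is no such chain is therefore at most
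$$4Q^{-c_0\theta\ell_{i+1}/4}+Q^{-\ell_h/3}\le Q^{-2\ell},$$
again for small $\delta$. Layers $i,\dots,n-i$ contain $N+\ell$ sets, so these families have total weight at most $Q^{N-\ell}=o(Q^N)$. ∎

### A.3 Proof of Lemma 5

Add the vertices one at a time. Adding $v$ multiplies the sum by $1+\omega_vP_v$, where $P_v$ is the probability that a weighted random independent set of the earlier vertices contains no neighbour of $v$.

An earlier vertex $v'$ is present with probability between $(1-\eta)\omega_{v'}$ and $\omega_{v'}$. Two distinct vertices are both present with probability at most the product of their weights. By the Bonferroni inequalities, $P_v=1-\Omega_v+O(\eta^2)$, where $\Omega_v$ is the total weight of the earlier neighbours of $v$. Hence
$$\ln(1+\omega_vP_v)=\omega_v-\omega_v\Omega_v-\tfrac12\omega_v^2+O(\eta^2\omega_v).$$
Summing over $v$ proves the lemma. ∎
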